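# Non-parametric identification of analytic stochastic differential equations from the most probable transition pathways between two metastable states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the most probable transition pathways between two fixed metastable states determine a stochastic differential equation when no parametric form is assumed. We work in the Freidlin–Wentzell framework, in dimension $d\ge2$, with nondegenerate noise of normalized intensity. Candidate equations must have the starting point as a metastable state. Fix any analytic equation and any infinite sequence of distinct transition times. After an arbitrarily small random gradient perturbation of the drift, the pathways almost surely determine both the drift and the state-dependent noise covariance among all analytic candidates. The first $N$ pathways determine, among all smooth candidates, the Taylor expansions at the starting state to an order proportional to $N^{1/(d-1)}$, and this exponent is optimal. We also prove stability in bounded analytic classes, under explicit nondegeneracy conditions that include a real Diophantine spectrum at the starting state. There, a residual loss $\delta$ on all long pathways gives an error at most $C\exp(-c(\log\frac1\delta)^{1/b})$, with explicit $b$. We verify these conditions for a curved double-well system in every dimension $d\ge2$.

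**Keywords:** most probable transition pathway; Euler–Lagrange equation; inverse problem; multiplicative noise; stability

## 1. Introduction

Weak noise occasionally carries a system from one metastable state to another. By the Freidlin–Wentzell theory [5], these transitions concentrate near the minimizers of an action functional. The minimizers are called most probable transition pathways, and they solve an Euler–Lagrange equation. It is natural to try to recover the stochastic differential equation from them.

Ren and Duan [10] did this for scalar equations, by sparse regression on a finite dictionary. Chen, Duan, Hu and Li [4] fitted the Euler–Lagrange equation with neural networks, using pathways that join the same two metastable states in several transition times. They learned a drift non-parametrically in one dimension. For the planar Maier–Stein system [7], however, the pathway between the metastable states gave only two of four parameters, and they moved the endpoints to obtain the others. This leaves a basic question. In dimension $d\ge2$, can curves with two fixed endpoints determine an unknown function of $d$ variables?

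Existing uniqueness results concern other data or finite-dimensional models. Sontag [13] and Boullé et al. [3] treated analytic systems with finitely many parameters. Shumaylov et al. [12] showed that a chaotic trajectory can determine an analytic vector field. They also showed that no single trajectory does so when there is a nonconstant analytic first integral, as there is here. Rudnev and Ten [11] recovered analytic potentials from trajectories on surfaces. Jollivet [6] and Assylbekov and Zhou [2] recovered mechanical systems from data for all pairs of boundary points. Yu and Li [14] recovered the drift and a state-dependent diffusion from the time marginals of a generic initial density.

In this paper we answer the question for the Freidlin–Wentzell action with nondegenerate noise. Two ambiguities must be removed first. We normalize the noise intensity, which the pathways do not see. We also require the starting point to be metastable for every candidate, since a gradient drift and its negative have the same Euler–Lagrange equation.

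We then prove three results.

- For almost every analytic equation, in the sense of Section 2.3, the pathways at any prescribed infinite set of times determine the drift and the whole noise covariance among analytic candidates.
- For these equations, the number of Taylor orders determined by $N$ pathways among smooth candidates is of exact order $N^{1/(d-1)}$.
- Under explicit conditions on the starting state and on the escape from it, the long pathways determine the equation stably within bounded analytic classes.

The geometric idea goes back to Osgood [9], who observed that a cone over a transcendental curve lies in no analytic hypersurface. The pathways form a similar cone at the starting state. We straighten this cone and separate the noise from the drift with a Wronskian, a step related to the rank condition of [14]. Genericity is proved by transversality, with perturbations by potentials in the spirit of Mañé [8] and finite-dimensional slicing as in [3]. Stability comes from a lower bound for polynomials on the set of initial velocities.

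Section 2 describes the setting and Section 3 states the theorems. Section 4 treats two examples, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Mathematical setup

Let $d\ge2$ and consider
$$dX(t)=f(X(t))\,dt+\varepsilon\,\sigma(X(t))\,dW(t),\qquad X(t)\in\mathbb R^d. \tag{2.1}$$
The covariance $a=\sigma\sigma^T$ is assumed positive definite at every point, and $g=a^{-1}$ is regarded as a Riemannian metric. We write $\nabla$ for its Levi-Civita connection, $\Gamma$ for its Christoffel symbols and $*$ for the $g$-adjoint. The Euclidean gradient of a function $\phi$ is $\partial\phi$.

A point is *metastable* if $f$ vanishes there and all eigenvalues of $Df$ have negative real part. A *model* is a smooth pair $(f,a)$ on $\mathbb R^d$ for which $x_-=0$ is metastable and $\operatorname{tr}g(0)=d$. The last condition only fixes the constant that can be moved between $\varepsilon$ and $\sigma$.

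The *true model* $(f,a)$ is always real analytic and has a second metastable state $x_+\ne0$. Any model $(\tilde f,\tilde a)$ is a *candidate*.

### 2.1. Action functional and Euler–Lagrange equation

A *pathway* with transition time $T$ is a minimizer of
$$\frac12\int_0^T|\dot z-f(z)|_g^2\,dt$$
among absolutely continuous curves with $z(0)=x_-$ and $z(T)=x_+$. Pathways exist for every $T$ if, for instance, $a$ is bounded and $x\cdot f(x)\le C(1+|x|^2)$. They need not be unique.

Put
$$U=\tfrac12|f|_g^2,\qquad K=a\,\partial U,\qquad \Omega=\nabla f-(\nabla f)^*,\qquad H=\nabla K.$$
The Hessian $H$ is self-adjoint. Pathways are analytic solutions of the Euler–Lagrange equation
$$\ddot z=G(z,\dot z),\qquad G(x,v)=-\Gamma(x)(v,v)+\Omega(x)v+K(x). \tag{2.2}$$
The energy $E=\frac12|\dot z|_g^2-U(z)$ is conserved. A candidate *fits* a pathway $z$ if $\ddot z=\tilde G(z,\dot z)$, where $\tilde G$ is formed from $(\tilde f,\tilde a)$. We do not require $z$ to minimize the candidate's action.

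### 2.2. Linearization at the metastable state

With $A=Df(0)$, the linearization of (2.2) at $(0,0)$ is
$$\ddot z=(A-A^*)\dot z+A^*Az. \tag{2.3}$$
Its eigenvalues are those of $A$ and of $-A^*$, and its stable subspace is $\{v=Ax\}$. For small $t>0$, let $Q(t)x$ be the velocity at time $t$ of the solution of (2.3) with $z(0)=0$ and $z(t)=x$. The matrix $tQ(t)$ extends analytically to $t=0$.

### 2.3. Random perturbations

Let $(f_0,a)$ be any analytic model with metastable states $x_\pm$. Choose real functions $\phi_1,\phi_2,\dots$ with the following properties:

- They are holomorphic on $\{|\operatorname{Im}x|<1\}$, and $\partial\phi_k(x_\pm)=0$.
- The sum of their suprema on this tube is finite, and so small that $x_\pm$ are metastable for every drift in (2.4).
- Their span is dense, for $C^3$ convergence on compact sets, in the smooth functions that are critical at $x_\pm$.

For example, take sufficiently small multiples of a basis of the functions $P(x)e^{-|x|^2}$, with $P$ polynomial, that are critical at $x_\pm$. Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[-1,1]$, and set
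$$f=f_0-a\,\partial\phi,\qquad \phi=\sum_k\theta_k\phi_k. \tag{2.4}$$
This perturbation can be arbitrarily small. It leaves the noise unchanged and preserves the gradient form $f=-a\,\partial V$ when $f_0$ has it.

### 2.4. Bounded analytic classes

Fix a closed ball $B\subset\mathbb R^d$ centered at $0$, a convex open neighborhood $\mathcal D\subset\mathbb C^d$ of $B$, and $M\ge1$. The class $\mathcal A=\mathcal A(\mathcal D,M)$ consists of the candidates with two properties:

- $\tilde f$, $\tilde a$ and $\tilde a^{-1}$ extend holomorphically to $\mathcal D$ and are bounded there by $M$.
- The eigenvalues of $D\tilde f(0)$ have real part at most $-1/M$.

Any two analytic models lie in a common class. Bounds of this kind also suit tanh networks of fixed architecture and bounded weights, which are uniformly bounded on a complex neighborhood of $B$.

## 3. Methodology

### 3.1. Uniqueness for the non-parametric inverse problem

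**Theorem 3.1.** *Let $(f_0,a)$ be an analytic model with metastable states $x_\pm$, and let $T_1,T_2,\dots$ be distinct positive numbers. With probability one, the model $(f,a)$ given by (2.4) has the following properties, for every choice of pathways $z_i$ with transition times $T_i$.*

*(i) An analytic candidate that fits all the $z_i$ satisfies $\tilde f=f$ and $\tilde a=a$ on $\mathbb R^d$.*

*(ii) There are $c,N_0>0$, depending only on $(f,a)$, with the following property. If a smooth candidate fits $z_1,\dots,z_N$ and $N\ge N_0$, then $\tilde f-f$ and $\tilde a-a$ vanish at $x_-$ to order at least $cN^{1/(d-1)}$.*

*(iii) For each class $\mathcal A$ containing $(f,a)$ there are $C,c'>0$ such that every candidate in $\mathcal A$ that fits $z_1,\dots,z_N$ satisfies*
$$\sup_B\big(|\tilde f-f|+|\tilde a-a|\big)\le C\exp\big(-c'N^{1/(d-1)}\big).$$

The exponent in (ii) cannot be improved for any model.

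**Theorem 3.2.** *For every analytic model and any $N\ge1$ of its pathways, there is a smooth candidate $(\tilde f,a)$ that fits them and for which $\tilde f-f$ vanishes at $x_-$ to order less than $3(d-1)N^{1/(d-1)}$.*

Both theorems are proved in Appendix A.

**Remark.** The times may all lie in one short interval. The exceptional null set depends on the sequence of times. In (i) it is enough to fit an arbitrarily short piece of each pathway, because the residual is analytic in time. The true model may be a gradient system with additive noise, and the candidates are still allowed to be non-gradient with multiplicative noise.

### 3.2. Stability with respect to the residual loss

We now fix the true model and use no random perturbation. The first assumption is local. It holds almost surely for (2.4), by Lemma A.3.

**Assumption 1.**

1. For some $x\in\mathbb R^d$, no nonzero polynomial of degree at most two vanishes on the curve $t\mapsto Q(t)x$.
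2. Only multiples of the identity commute with $H(0)$ and with all $\nabla_wH(0)$, $w\in\mathbb R^d$.

Part 1 holds when $A=-\Lambda$ is self-adjoint with rationally independent eigenvalues $-\lambda_j$. Indeed, then $Q(t)=\Lambda\coth(t\Lambda)$, and the functions $\coth(\lambda_jt)$ are algebraically independent. Part 2 excludes systems made of independent subsystems, whose noise intensities could be changed separately.

Suppose that a pathway $z_T$ is chosen for each $T\ge T_0$, where $T_0\ge1$. Fix a small $r>0$ and let $\tau_T$ be the first time at which $|(z_T,\dot z_T)|=r$. We show in Appendix B that $\tau_T\to\infty$. An *escape path* is a limit $\gamma$ of $z_T(\tau_T+\cdot)$ along a sequence $T\to\infty$. It is a nonconstant solution of (2.2) on $(-\infty,0]$, and $(\gamma,\dot\gamma)$ lies in the unstable manifold of $(0,0)$.

Suppose that the eigenvalues $-\lambda_1,\dots,-\lambda_d$ of $A$ are real and rationally independent. Poincaré's theorem [1] then linearizes the flow on this manifold analytically. Hence, for sufficiently negative $s$,
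$$\gamma(s)=x_-+\sum_{k\in\mathbb N^d\setminus\{0\}}\hat\gamma_k\,e^{(k\cdot\lambda)s}. \tag{3.1}$$

**Assumption 2.**

1. The eigenvalues $-\lambda_j$ of $A$ are real, and there are $c_0,\nu>0$ with $|k\cdot\lambda|\ge c_0|k|^{-\nu}$ for all $k\in\mathbb Z^d\setminus\{0\}$.
2. For every escape path, each of $e^{\lambda_1s},\dots,e^{\lambda_ds}$ has a nonzero coefficient in (3.1).

Part 2 says that the escape paths avoid $d$ invariant hypersurfaces of the unstable manifold. Define the residual loss of a candidate by
$$\operatorname{Loss}(\tilde f,\tilde a)=\sup_{T\ge T_0}\int_0^1|\ddot z_T-\tilde G(z_T,\dot z_T)|^2\,dt .$$
This is a continuous version of the non-parametric loss in [4].

**Theorem 3.3.** *Let the true model and the family $(z_T)_{T\ge T_0}$ satisfy Assumptions 1 and 2, and put $b=2d+\nu+2$. For each class $\mathcal A$ containing $(f,a)$ there are $C,c>0$ such that every candidate in $\mathcal A$ with $\operatorname{Loss}(\tilde f,\tilde a)\le\delta$, where $0<\delta<1$, satisfies*
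$$\sup_B\big(|\tilde f-f|+|\tilde a-a|\big)\le C\exp\Big(-c\big(\log\tfrac1\delta\big)^{1/b}\Big).$$
*In particular, $(f,a)$ is the only analytic candidate with zero loss.*

The proof is in Appendix B.

**Remark.** The bound decays faster than every negative power of $\log(1/\delta)$. It also holds when the loss is evaluated on observed curves within $\delta$ of the $z_T$ in $C^2[0,1]$. To see this, enlarge $T_0$ so that all curves stay in a neighborhood of $(0,0)$ on which the maps $\tilde G$ are uniformly Lipschitz.

## 4. Examples

In this section $a=I$, $f=-\partial V$ and $x_\pm=(\pm1,0,\dots,0)$. The preceding results apply after a translation. Up to a constant the action is $\frac12\int(|\dot z|^2+|\partial V(z)|^2)\,dt$, so pathways exist for all $T$.

### 4.1. Stochastic Maier–Stein system

For $V=\frac14x^4-\frac12x^2+\frac12(1+x^2)y^2$ we have
$$|\partial V|^2=(x^3-x)^2+(1+3x^4)y^2+x^2y^4 .$$
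Projection onto the $x$-axis lowers the action, so every pathway lies on that axis. The potential $V+y^4$ therefore fits all pathways. Thus the words "with probability one" cannot be removed from Theorem 3.1. The same theorem shows that the failure seen in [4] disappears almost surely under the perturbation (2.4), once infinitely many times are observed.

### 4.2. Curved double-well system

Let $\kappa\ne0$, $q(x_1)=(1-x_1^2)^2$, and
$$V(x)=\frac14(x_1^2-1)^2+\frac12\sum_{j=2}^d\lambda_j\big(x_j-\kappa q(x_1)\big)^2,\qquad 2<\lambda_j<4 .$$
The Hessian at $x_-$ is $\operatorname{diag}(2,\lambda_2,\dots,\lambda_d)$. For almost every $(\lambda_2,\dots,\lambda_d)$, the Borel–Cantelli lemma gives Assumption 2.1 with $\nu=d$. Fix such a choice. Assumption 1.1 then holds as well.

The matrix $H(x_-)$ is diagonal with distinct entries. The coefficient of $(x_1+1)^2x_j$ in $U$ is $-4\kappa\lambda_j(4+\lambda_j)\ne0$. This gives Assumption 1.2.

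The unstable manifold is the graph $v=\partial V(x)$, so an escape path solves $\dot\gamma=\partial V(\gamma)$. Continue it forward. It never reaches $x_+$, because $V$ increases along it. By continuous dependence, it remains a limit of pieces of pathways on each compact interval $[0,s]$ of its existence.

Its action on $[0,s]$ is $2V(\gamma(s))-2V(\gamma(0))$. The minimal action is nonincreasing in $T$, so this quantity is bounded. Hence $\gamma$ is bounded, and its components satisfy
$$e^{-\lambda_js}\gamma_j(s)=\kappa\lambda_j\int_s^\infty e^{-\lambda_jt}q(\gamma_1(t))\,dt,\qquad j\ge2 . \tag{4.1}$$
Since $\gamma$ is nonconstant, (4.1) shows that $\gamma_1\not\equiv-1$. As $s\to-\infty$ we have $\dot\gamma_1=(2+O(e^{2s}))(\gamma_1+1)$, so $e^{-2s}(\gamma_1+1)$ has a nonzero limit. Also $0\le q(\gamma_1)=O(e^{4s})$, so (4.1) has a finite nonzero limit. This proves Assumption 2.2.

Theorem 3.3 therefore applies with $b=3d+2$, in every dimension $d\ge2$ and for every $\kappa\ne0$.

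## 5. Conclusion

For almost every analytic equation, Freidlin–Wentzell pathways between two metastable states at infinitely many times determine the drift and the normalized noise covariance among analytic candidates. Under Assumptions 1 and 2, a small residual loss forces a small error in bounded analytic classes. This gives a uniqueness and stability theory for non-parametric learning from pathways in dimension $d\ge2$.

Three points remain open. Only the Taylor order in Theorem 3.1(ii) is shown to be optimal. Assumption 2 is verified for an explicit family, and is not proved to be generic. The Onsager–Machlup action is not treated, since $x_-$ is in general not an equilibrium of its Euler–Lagrange equation.

## Appendix A. Proofs of the uniqueness theorems

We use a standard consequence of the two-constants theorem.

**(P)** Given a domain in $\mathbb C^n$, a real or complex ball $\mathcal E$ in it and a compact subset $\mathcal K$, there is $\vartheta>0$ such that $\sup_{\mathcal K}|h|\le(\sup_{\mathcal E}|h|)^\vartheta$ for every holomorphic $h$ bounded by $1$ on the domain.

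We write $\operatorname{ord}$ for the order of vanishing at the origin. For a candidate, put
$$F(x,v)=\tilde G(x,v)-G(x,v)=\sum_{|\alpha|\le2}F_\alpha(x)v^\alpha .$$
Vectors $v_1,\dots,v_N$ are in *general position* if no nonzero polynomial with at most $N$ monomials vanishes at all of them.

### A.1. From the pathways to the coefficients

For $(t,w)$ near $0$ in $\mathbb R\times\mathbb R^d$, solve
$$y''=-\Gamma(y)(y',y')+t\,\Omega(y)y'+t^2K(y),\qquad y(0)=0,\quad y'(0)=w .$$
Put $Z(t,w)=y(1)$ and $Y(t,w)=y'(1)$. These maps are analytic and vanish for $w=0$. Define
$$\hat F(t,w)=\sum_{|\alpha|\le2}F_\alpha(Z)\,t^{2-|\alpha|}Y^\alpha .$$
Let $z$ solve (2.2) with $z(0)=0$ and $\dot z(0)=v$. Rescaling time gives $Z(t,tv)=z(t)$ and $Y(t,tv)=t\dot z(t)$. Hence
$$\hat F(t,tv)=t^2F(z(t),\dot z(t)). \tag{A.1}$$
In the variables $(t,w)$, the pathways are thus straight rays. We write $\hat F_k$ for the homogeneous part of degree $k$ of the Taylor series of $\hat F$.

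Since $\partial_wZ(0,0)=I$, we may also use $(t,x)$ with $x=Z(t,w)$ as coordinates. In them, $\hat F=\sum F_\alpha(x)m_\alpha(t,x)$, where
$$m_\alpha=t^{2-|\alpha|}Y^\alpha=t^2(Q(t)x)^\alpha+O(|x|^{|\alpha|+1}).$$
Let $\mathcal W(t,x)$ be the Wronskian in $t$ of these $n_0=\binom{d+2}{2}$ functions. Its part of degree $\sum|\alpha|$ in $x$ is the Wronskian of the functions $t^2(Q(t)x)^\alpha$. Under Assumption 1.1, these analytic functions of $t$ are linearly independent for some $x$. So $\mathcal W\not\equiv0$. Cramer's rule gives
$$\mathcal W(t,x)F_\alpha(x)=\sum_{i<n_0}b_{\alpha i}(t,x)\,\partial_t^i\hat F . \tag{A.2}$$
Here $\partial_t$ is taken at fixed $x$, and the analytic functions $b_{\alpha i}$ depend only on the true model.

**Lemma A.1.** *Suppose that Assumption 1.1 holds, and put $k_0=\operatorname{ord}\mathcal W+n_0-1$. Let a smooth candidate fit $N$ pathways whose initial velocities are in general position. If $m=\min_\alpha\operatorname{ord}F_\alpha$ is finite, then*
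$$N<(k_0+1)(m+k_0+1)^{d-1}.$$

*Proof.* By (A.2), $k=\operatorname{ord}\hat F$ is at most $m+k_0$. Since $Z(t,0)=0$, every monomial of $\hat F_k$ has degree at least $m$ in $w$. Thus a nonzero component of $\hat F_k(1,v)$ contains only monomials with degrees between $m$ and $m+k_0$. There are at most $(k_0+1)(m+k_0+1)^{d-1}$ of these. By (A.1), this polynomial vanishes at all $N$ initial velocities. General position gives the inequality. ∎

Let $\eta_0$ be the largest modulus at $0$ of the derivatives of order at most two of the $F_\alpha$. Put $\eta(\rho)=\max_\alpha\sup_{|x|\le\rho}|F_\alpha(x)|$.

**Lemma A.2.** *Suppose that Assumption 1.2 holds. For every smooth candidate there are $C,\rho_0>0$ such that*
$$|\tilde f(x)-f(x)|+|\tilde a(x)-a(x)|\le C\big(\eta_0+\eta(C|x|)\big),\qquad |x|\le\rho_0 .$$
*The constants are uniform on each class $\mathcal A$.*

*Proof.* *The drift.* Solutions of $\dot z=f(z)$ have zero action and so solve (2.2). Thus $Df\,f=G(x,f)$, and likewise $D\tilde f\,\tilde f=\tilde G(x,\tilde f)$.

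Let $x(t)$ solve $\dot x=\tilde f(x)$ with a small initial value. Metastability gives $|x(t)|\le C|x(0)|$ for $t\ge0$. This is uniform on $\mathcal A$, where $D\tilde f(0)$ ranges in a compact set of stable matrices and second derivatives are bounded. Along this curve, $h=\tilde f-f$ satisfies
$$\dot h=F(x,\tilde f)+G(x,f+h)-G(x,f)-Df\,h=F(x,\tilde f)+\big(-A^*+O(|x|)\big)h .$$
The eigenvalues of $-A^*$ have positive real part. In a suitable Euclidean norm we therefore have $\frac{d}{dt}|h|\ge\beta|h|-C\eta(C|x(0)|)$, with $\beta>0$. Since $h$ stays bounded, $|h(x(0))|\le C\eta(C|x(0)|)/\beta$.

*The noise.* Put $R=g^{-1}\tilde g$. Each metric is parallel for its own connection, so
$$|\nabla R|\le C|\tilde\Gamma-\Gamma|\le C\eta(|x|). \tag{A.3}$$
The Hessian $\tilde H=\tilde\nabla\tilde K$ is $\tilde g$-self-adjoint, that is, $R\tilde H=\tilde H^*R$. With $P=\tilde H-H$ this reads
$$[R,H]=P^*R-RP .$$
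At $0$, the tensors $P$, $\nabla P$ and $\nabla R$ are $O(\eta_0)$. Evaluate the identity and its covariant derivative there. It follows that $[R(0),H(0)]$ and $[R(0),\nabla_wH(0)]$ are $O(\eta_0)$ for $|w|\le1$.

By Assumption 1.2, $R(0)$ is within $C\eta_0$ of a multiple of the identity. The trace normalization then gives $|R(0)-I|\le C\eta_0$. Integrating (A.3) along rays completes the proof. ∎

### A.2. General position of the initial velocities

**Lemma A.3.** *With probability one, the model (2.4) has the following properties.*

*(a) Assumption 1.1 holds.*

*(b) $H(0)=A^*A$ has simple eigenvalues.*

*(c) No eigenvalue of $Df(x_+)$ is twice another.*

*(d) The orthonormal eigenvectors $e_i$ of $H(0)$ satisfy $\langle(\nabla_{e_i}H)(0)e_i,e_j\rangle_g\ne0$ for all $i\ne j$.*

*In particular, Assumption 1 holds.*

*Proof.* By density, finitely many $\phi_k$ already realize all values of the second and third derivatives at $x_\pm$. These derivatives of $\phi$ therefore have an absolutely continuous joint law.

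At either metastable state, $Df=Df_0-\Sigma$, where $\Sigma=aD^2\phi$ is self-adjoint. Each of (a), (b), (c) fails on an algebraic set $\mathcal Z$ of matrices $Df$. For (a), this is because the Taylor coefficients of $tQ(t)$ are polynomials in $A$, and so are those of the Wronskian.

Each $\mathcal Z$ is invariant under positive scaling, which for (a) is a rescaling of time. It does not contain $-\Lambda$ when $\Lambda$ is self-adjoint with positive, rationally independent eigenvalues. Since $\mathcal Z$ is closed, $Df_0-\kappa\Lambda=\kappa(Df_0/\kappa-\Lambda)\notin\mathcal Z$ for large $\kappa$. The bad $\Sigma$ thus form a proper algebraic set, which has probability zero.

Adding a cubic form $\varphi$ to $\phi$ changes $U$ by $-Ax\cdot\partial\varphi+O(|x|^4)$. The map $\varphi\mapsto Ax\cdot\partial\varphi$ is invertible on cubic forms, because its eigenvalues are sums of three eigenvalues of $A$. Given $A$, the cubic part of $U$ therefore has an absolutely continuous law. This proves (d).

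Finally, a matrix commuting with $H(0)$ is diagonal by (b). If it commutes with each $\nabla_{e_i}H(0)$, then (d) makes its diagonal entries equal. ∎

The *trace* of a pathway is its reparametrization by $g$-arclength. Part (i) of the next lemma shows that it is a regular analytic curve.

**Lemma A.4.** *(i) A pathway has nowhere vanishing velocity. It meets $x_-$ only at $t=0$ and $x_+$ only at $t=T$.*

*(ii) Two different traces meet in finitely many points, and each trace has finitely many self-intersections.*

*(iii) Under (b) and (d), a trace belongs to at most two transition times.*

*Proof.* (i) A pathway is nonconstant, so $\dot z(0)\ne0$ and $E>0$. Hence $|\dot z|_g^2=2U+2E>0$. Suppose that $z(t_1)=x_-$ with $t_1>0$. Replacing $z$ on $[0,t_1]$ by the constant $x_-$ gives another minimizer. It is analytic and therefore constant, which is impossible. The argument at $x_+$ is the same.

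(ii) Let $c_1,c_2$ be traces of lengths $\ell_1,\ell_2$. Suppose that $c_1(s)=c_2(s')$ for an infinite convergent sequence of distinct pairs $(s,s')$. Regular analytic arcs with accumulating intersections coincide locally. So all but finitely many of these pairs lie on a line $s'=\pm s+s_0$, along which $c_1(s)=c_2(s')$.

By analyticity this identity holds on the whole segment cut from the line by $[0,\ell_1]\times[0,\ell_2]$. At each end of the segment one curve is at $x_\pm$, and hence so is the other. By (i), the ends are $(0,0)$ and $(\ell_1,\ell_2)$. The line is thus the diagonal and $c_1=c_2$. This proves both claims.

(iii) The transition time along a trace $c$ is $\int ds/\sqrt{2U+2E}$. Three times therefore give three different speeds $\rho$ at every point. The normal component of (2.2) is
$$\rho^2\nabla_sc'-\rho\,\Omega c'-K^\perp=0 .$$
This quadratic in $\rho$ must vanish identically. So $c$ is a geodesic and $K=\beta(s)c'$ along it. Differentiating gives $Hc'=\beta'c'$ and $(\nabla_{c'}H)c'=\beta''c'$. At $s=0$, the first identity gives $c'=\pm e_i$ by (b). The second then contradicts (d). ∎

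**Lemma A.5.** *Suppose that (c) holds. Let $z_1,\dots,z_N$ be pathways with different traces and with times $T_1,\dots,T_N$. Keep their initial data fixed and replace $f$ by $f-\kappa a\,\partial\varphi$. As $\varphi$ ranges over the smooth functions with compact support disjoint from $\{x_\pm\}$, the derivatives of $(z_1(T_1),\dots,z_N(T_N))$ at $\kappa=0$ fill $\mathbb R^{dN}$.*

*Proof.* Fix one pathway $z$, with time $T$. By Lemma A.4 there is a small open set $O$ that misses $x_\pm$ and the other pathways, and that $z$ crosses once, in an embedded arc. If $f(z)$ is not everywhere parallel to $\dot z$, choose $O$ so that they are nowhere parallel on this arc. Perturbations supported in $O$ do not affect the other pathways. It suffices to show that they move $z(T)$ in every direction.

The first variation of the Lagrangian $L=\frac12|v-f|_g^2$ is $\partial\varphi\cdot v-f\cdot\partial\varphi$, and the first term is a total derivative. Let $\mathcal J$ be the linearization of $\frac{d}{dt}L_v-L_x$ along $z$. The variation $\zeta$ of $z$ solves
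$$\mathcal J\zeta=-\partial(f\cdot\partial\varphi),\qquad \zeta(0)=\dot\zeta(0)=0 .$$
If $\mathcal JJ=0$ and $J(T)=0$, integration by parts gives
$$\langle\zeta(T),\dot J(T)\rangle_g=\int_0^TJ\cdot\partial(f\cdot\partial\varphi)(z)\,dt . \tag{A.4}$$
Suppose that the vectors $\zeta(T)$ do not span $\mathbb R^d$. Then (A.4) vanishes for all $\varphi$ supported in $O$, for some such $J$ with $\dot J(T)\ne0$. Below, $\chi$ is an arbitrary test function in $O$, and $n$ is an arbitrary smooth function vanishing on the arc.

*Case 1: $f$ is nowhere parallel to $\dot z$ on the arc.* Taking $\varphi=\chi n^2$ gives $(J\cdot\partial n)(f\cdot\partial n)=0$. Hence $J=\beta(t)\dot z$ on the arc. Now (A.4) becomes $\int\dot\beta\,f\cdot\partial\varphi\,dt=0$, and $\varphi=\chi n$ shows that $\beta$ is constant. By analyticity, $J=\beta\dot z$ on $[0,T]$. Since $J(T)=0$ and $\dot z(T)\ne0$, we get $J=0$, a contradiction.

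*Case 2: $f(z)=\mu(t)\dot z$ on $[0,T]$.* Here $\mu$ is analytic and $\mu(T)=0$. Integration by parts turns (A.4) into
$$\int_0^T\partial\varphi\cdot\Big(Df\,J-\frac{d}{dt}(\mu J)\Big)dt=0 .$$
Taking $\varphi=\chi n$ shows that the bracket equals $\beta\dot z$ on the arc, and general $\varphi$ shows that $\beta$ is constant. This identity extends to $[0,T]$. The bracket vanishes at $T$, so $\beta=0$. Differentiating it at $T$ gives
$$Df(x_+)\dot J(T)=2\dot\mu(T)\dot J(T).$$
Differentiating $f(z)=\mu\dot z$ gives $Df(x_+)\dot z(T)=\dot\mu(T)\dot z(T)$. This contradicts (c). ∎

### A.3. Proof of Theorem 3.1

Fix $N$ times from the sequence, $N$ different monomials $p_1,\dots,p_N$, and an integer $n$. For $\mathbf v=(v_1,\dots,v_N)$, the determinant $\Delta(\mathbf v)=\det(p_i(v_j))$ is a nonzero polynomial. Let $\Psi(\theta,\mathbf v)$ list the positions, at the chosen times, of the solutions of (2.2) with initial data $(0,v_j)$. It is defined on an open set.

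Let $\mathcal B$ be the set of $\theta\in[-1,1]^{\mathbb N}$ for which some $\mathbf v$ satisfies
$$\Psi=(x_+,\dots,x_+),\qquad \frac{\partial\Psi}{\partial(\theta_1,\dots,\theta_n)}\ \text{is onto},\qquad \Delta(\mathbf v)=0 .$$
It is the projection of a $\sigma$-compact set, so it is measurable.

Freeze $\theta_k$ for $k>n$. The first two conditions define an $n$-dimensional manifold in the variables $(\theta_1,\dots,\theta_n,\mathbf v)$. On it, the projection to $\mathbf v$ is a submersion. The third condition therefore defines a null subset of this manifold, whose projection to $\mathbb R^n$ is null. By Fubini's theorem, $\mathcal B$ has probability zero.

Discard these countably many sets and the null set of Lemma A.3. Consider finitely many pathways with different traces and with distinct times from the sequence. By Lemma A.5 and the density of the span of the $\phi_k$, the derivative above is onto for some $n$. Hence $\Delta\ne0$ for every choice of monomials. Their initial velocities are thus in general position.

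By Lemma A.4(iii), the pathways $z_1,\dots,z_N$ have at least $N/2$ different traces. For $N\ge N_0$, Lemma A.1 gives $m=\min\operatorname{ord}F_\alpha\ge\max(3,cN^{1/(d-1)})$. Then $\eta_0=0$, and Lemma A.2 proves (ii).

Letting $N\to\infty$ and using analyticity proves (i). For (iii), the Schwarz lemma bounds the error by $C\exp(-c''N^{1/(d-1)})$ on a small complex ball about $0$. Then (P) extends such a bound to $B$. ∎

### A.4. Proof of Theorem 3.2

Choose linear coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ in which all $N$ initial velocities have a nonzero $s$-component. By Lemma A.4(i), near $0$ the pathways are contained in analytic graphs $y=y_i(s)$.

Put $k=\lfloor(d-1)N^{1/(d-1)}\rfloor$. Then
$$\binom{k+d-1}{d-1}\ge\Big(1+\frac{k}{d-1}\Big)^{d-1}>N .$$
The $N$ linear equations $\sum_{|\alpha|\le k}c_\alpha(s)y_i(s)^\alpha=0$ therefore have a nonzero solution in real meromorphic germs. After multiplication by a power of $s$, the $c_\alpha$ are analytic and do not all vanish at $0$. Thus $P=\sum c_\alpha(s)y^\alpha$ vanishes on the graphs, and $1\le\operatorname{ord}P\le k$.

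Let $\chi$ be a cutoff with small support, equal to $1$ near $0$, and put $\tilde f=f-a\,\partial(\chi P^3)$. Along the pathways, including their endpoints, $\tilde f=f$ and $D\tilde f=Df$. So $(\tilde f,a)$ is a candidate that fits them. Moreover $\operatorname{ord}(\tilde f-f)\le3k-1$. ∎

## Appendix B. Proof of the stability theorem

Assumptions 1 and 2 are in force. Write $v_T=\dot z_T(0)$ and $E_T=\frac12|v_T|_g^2>0$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest of the $\lambda_j$.

### B.1. Initial velocities of long pathways

**Lemma B.1.** *We have $E_T\to0$ as $T\to\infty$. For every $T_1\ge T_0$, the closure of $\{E_T:T\ge T_1\}$ contains an interval $[0,E_1]$ with $E_1>0$.*

*Proof.* Let $S(T)$ be the infimum of the action for time $T$. It is nonincreasing, because waiting at $x_-$ costs nothing.

Fix a closed ball about $x_-$ that misses $x_+$. Let $\ell$ be the $g$-distance from $x_-$ to its boundary, and let $\omega_*$ be the maximum of $2U$ on it. Let $t_1$ be the first time at which $z_T$ reaches the boundary, and let $\omega\le\omega_*$ be the mean of $2U(z_T)$ over $[0,t_1]$. Then $t_1\ge\ell/\sqrt{\omega_*+2E_T}$.

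Fix $E_*\ge0$, and traverse this first piece in time $\kappa t_1$ instead of $t_1$. The action plus $E_*$ times the duration changes by
$$\frac{t_1}{2}\Big[(\kappa^{-1}-1)(\omega+2E_T)+(\kappa-1)(\omega+2E_*)\Big].$$
The infimum over $\kappa>0$ is $-\frac{t_1}2(\sqrt{\omega+2E_T}-\sqrt{\omega+2E_*})^2$. The squared difference is nonincreasing in $\omega$. Therefore
$$S(T)+E_*T-\inf_{T'>0}\big(S(T')+E_*T'\big)\ \ge\ \frac{\ell\big(\sqrt{\omega_*+2E_T}-\sqrt{\omega_*+2E_*}\big)^2}{2\sqrt{\omega_*+2E_T}} . \tag{B.1}$$

With $E_*=0$, this gives $E_T\to0$ and $S(T_1)>\inf S$. For small $E_*>0$, the infimum in (B.1) is less than $S(T_1)$. A minimizing sequence of times therefore eventually exceeds $T_1$, and (B.1) shows that its energies tend to $E_*$. ∎

**Lemma B.2.** *There are $T_1,C$ and analytic coordinates $\xi=(\xi_1,\dots,\xi_d)$ near $v=0$, with $\xi(0)=0$, such that*
$$C^{-1}\le e^{\lambda_j\tau_T}|\xi_j(v_T)|\le C,\qquad T\ge T_1 . \tag{B.2}$$
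*Every interval $[\tau,\tau+C]$ with $\tau$ large contains some $\tau_T$ with $T\ge T_1$.*

*Proof.* Regard (2.2) as a vector field $\mathcal X$ in $u=(x,v)$, and put $u_T=(z_T,\dot z_T)$. Since $u_T(0)\to0$, we have $\tau_T\to\infty$.

Write $u=u^++u^-$ for the unstable and stable components. The space $\{x=0\}$ is complementary to the stable subspace, so it lies in a cone $|u^-|\le C_0|u^+|$. Use adapted norms and take $r$ small. While $|u|\le r$, this cone is forward invariant, and $|u^+|$ grows in it at rate at least $\beta=\lambda_{\min}/2$. Hence
$$|u_T(\tau_T+s)|\le Ce^{\beta s},\qquad -\tau_T\le s\le0 . \tag{B.3}$$
In particular, every sequence $T\to\infty$ has a subsequence converging to an escape path in the unstable manifold.

The eigenvalues of $\mathcal X$ are $\pm\lambda_j$. The Poincaré–Dulac theorem [1] removes all nonresonant monomials up to any finite order $n$. By rational independence, every monomial resonant with $\lambda_j$ is divisible by the coordinate belonging to $\lambda_j$. So there are polynomials $\xi_j(u)$, whose linear parts are the unstable eigencoordinates, such that
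$$\mathcal X\xi_j=\big(\lambda_j+O(|u|)\big)\xi_j+O(|u|^n).$$
Their restrictions to $\{x=0\}$ are the required coordinates. Choose $n$ with $n\beta\ge\lambda_{\max}+\beta$.

Put $h_T(s)=e^{-\lambda_js}\xi_j(u_T(\tau_T+s))$. By (B.3), $|h_T'|\le Ce^{\beta s}(1+|h_T|)$. Since $h_T(0)$ is bounded, Gronwall's inequality gives
$$|h_T(s)|\le C,\qquad |h_T(s)-h_T(-\tau_T)|\le Ce^{\beta s}.$$
The first estimate is the upper bound in (B.2).

If the lower bound failed, then $h_T(-\tau_T)\to0$ along a sequence $T\to\infty$. Some escape path would satisfy $\xi_j(\gamma,\dot\gamma)=O(e^{(\lambda_j+\beta)s})$. But by Assumption 2.2, the coefficient of $e^{\lambda_js}$ in $(\gamma,\dot\gamma)$ is a nonzero eigenvector for $\lambda_j$, and $d\xi_j(0)$ does not annihilate it. Nonlinear terms contribute only other exponents. This is a contradiction.

Finally, (B.2) shows that $E_T$ is comparable to $e^{-2\lambda_{\min}\tau_T}$. The last assertion now follows from Lemma B.1. ∎

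Enlarge $T_1$ so that $|v_T|\le1$ for $T\ge T_1$.

**Lemma B.3.** *Let $P$ be a polynomial of degree at most $m$, with $m\ge1$, whose largest coefficient has modulus $1$. Then*
$$\sup_{T\ge T_1}|P(v_T)|\ge e^{-Cm^b},\qquad b=2d+\nu+2 .$$

*Proof.* Expand $P=\sum_kp_k\xi^k$. Cauchy's estimates give $|p_k|\le C^{m+|k|}$. The function $\sum_{|k|\le m}p_k\xi(v)^k$ has $P$ as its Taylor polynomial of degree $m$. So Cauchy's estimates also give $|p_k|\ge C^{-m}$ for some $|k|\le m$.

Evaluate at $v_T$ and write $\tau=\tau_T$. By (B.2),
$$\log|p_k\xi^k|=\log|p_k|-\tau\,k\cdot\lambda+O(|k|).$$
Thus some term with $|k|\le m$ has modulus at least $\mu=C^{-m}e^{-\lambda_{\max}\tau m}$. Put $L=4\lambda_{\max}/\lambda_{\min}$. When $\tau$ exceeds a constant $\tau_*$ independent of $P$ and $m$, the terms with $|k|>Lm$ have total modulus at most
$$\sum_{j>Lm}\big(Ce^{-\lambda_{\min}\tau}\big)^j\le e^{-2\lambda_{\max}\tau m}\le\mu/4 .$$

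There remain $n\le Cm^d$ nonzero terms. The moduli of two of them, with indices $k\ne k'$, can be within a factor $4n$ of each other only if
$$\big|\log|p_k/p_{k'}|-\tau\,(k-k')\cdot\lambda\big|\le Cm .$$
By Assumption 2.1, this confines $\tau$ to an interval of length at most $Cm^{1+\nu}$. There are at most $Cm^{2d}$ such intervals. By the last assertion of Lemma B.2, some $\tau_T\in[\tau_*,Cm^{2d+1+\nu}]$ avoids all of them.

For this $T$, the largest term is at least $\mu$, and the other $n-1$ terms add up to at most a quarter of it. Hence $|P(v_T)|\ge\mu/2\ge e^{-Cm^b}$. ∎

### B.2. Proof of Theorem 3.3

All constants below are uniform on $\mathcal A$, and we may assume that $\delta$ is small. For some fixed $\rho<1$, the function $\hat F$ of Section A.1 is holomorphic and bounded on the polydisc of radius $2\rho$. For $T\ge T_1$, consider
$$t\mapsto\hat F(t,tv_T)=\sum_k\hat F_k(1,v_T)\,t^k .$$
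By (A.1), its $L^2(0,\rho)$ norm is at most $\delta^{1/2}$. Its derivative is bounded, so its supremum on $(0,\rho)$ is at most $C\delta^{1/3}$. By (P) and Cauchy's estimates, there is $\vartheta>0$ with
$$|\hat F_k(1,v_T)|\le C\rho^{-k}\delta^\vartheta .$$

The polynomial $\hat F_k(1,\cdot)$ has degree at most $k$. Apply Lemma B.3 for $k\le m$, and Cauchy's estimates for $k>m$. On the polydisc of radius $\rho$ this gives
$$|\hat F|\le e^{Cm^b}\delta^\vartheta+C2^{-m}.$$
Take $m=\lfloor c(\log\frac1\delta)^{1/b}\rfloor$ with $c$ small. Then $|\hat F|\le C2^{-m}$ there.

Choose a fixed point $(t_*,x_*)$ near $0$ at which $\mathcal W\ne0$. By (A.2) and Cauchy's estimates, $|F_\alpha|\le C2^{-m}$ on a fixed complex ball about $x_*$. The $F_\alpha$ are holomorphic on $\mathcal D$ and uniformly bounded on its compact subsets. By (P), they are at most $Ce^{-cm}$ on a complex neighborhood of $0$. The same bound follows for $\eta_0$.

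Lemma A.2 now gives $|\tilde f-f|+|\tilde a-a|\le Ce^{-cm}$ on a fixed real ball about $0$. A last application of (P) extends this estimate to $B$, with a smaller $c$. Letting $\delta\to0$ gives the uniqueness statement. ∎
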